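# Recovery of thick images using very sparse random matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n$-pixel image $x$ from a sketch $Ax$ by minimizing the anisotropic total variation. Here $A$ is a random binary $m\times n$ matrix with $d$ ones in each column. For $\ell_1$ minimization, short sketches force $d$ to grow with $n$. We ask whether the same holds for total variation. The answer depends on the *thickness* $\Delta$ of the image, the length of its shortest horizontal or vertical constant run.

The deciding parameter is $D=d\Delta^2$. For $d\ge2$ and $D\le\log^{3/2}n$, any fixed image with $k$ jumps is recovered exactly, with probability $0.99$, from $O\big(\frac k\Delta(\log^{3/2}n+n^{O(1/D)})\big)$ measurements, provided this number is at most $n$. For $k/\Delta\le n^{1/4}$ and $m\ge 2d$, this is tight up to the two hidden constants. In particular, two ones per column and $O(k\log n)$ measurements suffice when $\Delta\ge\sqrt{\log n}$. We also show that the bound fails for $d=1$, for the isotropic total variation, and when one matrix must work for all images.

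## 1 Introduction

A linear sketch $Ax$ is cheap to compute and maintain when $A$ is sparse. If every column has $d$ ones, encoding takes $dn$ additions and changing one coordinate of $x$ takes $d$. Berinde and Indyk [BI08] proved that $\ell_1$ minimization recovers $k$-sparse vectors from such sketches with $m=O(k\log(n/k))$ and $d=O(\log(n/k))$.

The parameter $d$ cannot be much smaller. The RIP-1 property behind that result requires $d\log(m/dk)=\Omega(\log(n/k))$ [Nac10, IR13]. For random matrices with $d=2$ and $m=o(\sqrt n)$ the obstacle is plain: a typical column has many exact copies, and $\ell_1$ minimization cannot tell them apart.

The experiments in [BI08] also use a second decoder,

$$(\text{min-TV})\qquad \min\ TV(x^\#)\ \text{ subject to }\ Ax^\#=Ax,$$

and report in passing that it does about as well with $d=2$ as with $d=8$ or $16$. This suggests a question: *can min-TV use sparser matrices than $\ell_1$ minimization, and what property of the image decides how sparse?*

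We answer it for exact recovery and the anisotropic total variation, for which min-TV is a linear program. Call an image *$\Delta$-thick* if all its maximal horizontal and vertical constant runs have length at least $\Delta$. A *jump* is a pair of adjacent pixels with different values.

| Paper | R/D | Matrix | Images | Sketch length | Update |
|---|---|---|---|---|---|
| [CRT06, Poo15] | R | Fourier | any | $k\log n$ | $k\log n$ |
| [NW13] | D | dense, with shifted blocks | any | $k\log(n/k)$ | $k\log(n/k)$ |
| [CX15] | D | Gaussian | any | $k\log^3n$ | $k\log^3n$ |
| This paper | R | sparse binary | any | $k\log^{3/2}n$ | $\log n/\log\log n$ |
| | R | sparse binary | $\Delta\ge\log^{1/2}n$ | $k\log n$ | $2$ |
| | R | sparse binary | $\Delta\ge\log^{3/4}n$ | $k\log^{3/4}n$ | $2$ |

*Figure 1: Exact recovery of images with $k$ jumps by min-TV. We ignore constant factors and the differences between variants of TV. (D): one matrix works for all images. (R): each fixed image is recovered with probability $0.99$. Sketch lengths are assumed to be at most $n$.*

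The earlier guarantees in Figure 1 use dense matrices, and the survey [KKS17] notes the lack of any guarantee for min-TV with sparse 0/1 matrices. Separation between jumps is known to help with Gaussian measurements in one dimension [GMS20] and with low-frequency Fourier measurements [Poo15, HW22]. For sparse matrices, the closest work concerns block-sparse vectors [Pri11, IR13, KBH+16], where the decoder is given the partition into blocks. In our setting the decoder knows nothing about the image, not even $\Delta$.

We make two contributions. The first is a recovery guarantee (Theorem 1 in Section 2.3). Let $K=k/\Delta$ and $D=d\Delta^2$. If $d\geq 2$ and

$$n\ \ge\ m\ \ge\ CK\big(\log^{3/2}n+Dn^{C/D}\big),$$

then a fixed $\Delta$-thick image with $k$ jumps is recovered with probability $0.99$. The recovery tolerates noise and perturbations of the image. Thus the area of the features can replace ones in the matrix. With $d=2$ and $K$ polylogarithmic, recovery succeeds even though a typical column occurs $n^{1-o(1)}$ times.

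The second is a lower bound (Theorem 2 in Section 3.1), which matches when $D\le\log^{3/2}n$, $K\le n^{1/4}$ and $m\geq 2d$. In that range, $K\log^{O(1)}n$ measurements suffice if and only if $d\Delta^2=\Omega(\log n/\log\log n)$.

Section 3 also shows that the guarantee fails for $d=1$, for all images simultaneously, and for the isotropic total variation. The experiments of [BI08] concern isotropic, approximate recovery, so they motivate our results but are not explained by them.

The main step is an uncertainty principle for the sketch itself: an image of small variation cannot have a large sketch concentrated on a prescribed small set of rows. The exponent $3/2$ comes from a lattice-animal estimate of Ding and Wirth [DW23], which goes back to the matching theorem of Leighton and Shor [LS89] and to work of Talagrand. Zhang [Zha26] applied the same estimate to TV denoising. The lower bound uses a Helly-type argument from randomized convex programming [CC05].

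### 1.1 Notation

Images are real arrays on a $\sqrt n\times\sqrt n$ grid, where $\sqrt n$ is a power of two and $n$ is sufficiently large. We write $L=\log n$. An *edge* is a pair of adjacent pixels, and

$$TV(x)=\sum_{\text{edges }\{u,v\}}|x_u-x_v|.$$

The same sum over a set $F$ of edges is $TV_F(x)$. The variation of $x$ extended by zero to $\mathbb Z^2$ is $TV_0(x)$. For a set $U$ of pixels, $\partial U$ is its edge boundary in $\mathbb Z^2$, $x(U)=\sum_{u\in U}x_u$, and $x_U$ is $x$ with the entries outside $U$ set to zero. We reserve "row" and "column" for matrices; an image has horizontal and vertical *lines*.

The columns of $A$ are independent indicators of uniformly random $d$-subsets of $\{1,\dots,m\}$, and $m\le n$. The set $N(U)$ consists of the rows having a one in some column of $U$.

For a random variable $Z$, let $\mathcal M(Z)=(E|Z|^p)^{1/p}$ with $p=\lceil L\rceil$. Then $\Pr[|Z|>e\mathcal M(Z)]\le1/n$. The maximum of at most $n$ variables $Z_i$ satisfies $\mathcal M(\max |Z_i|)\le e\max\mathcal M(Z_i)$. All hidden constants are absolute.

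## 2 Theory

### 2.1 Definitions

**Definition 1.** A *run* of $x$ is a maximal interval of a line on which $x$ is constant. The image is *$\Delta$-thick*, for an integer $\Delta\geq 1$, if every run has at least $\Delta$ pixels.

Every image is $1$-thick. An image is $\Delta$-thick if each pixel lies in some constant $\Delta\times\Delta$ square.

**Definition 2.** The *discrepancy* of an array $\xi$ on a square is $\Gamma(\xi)=\max_{U\ne\emptyset}|\xi(U)|/|\partial U|$.

This is a norm. Decomposing $f$ into level sets gives $|\langle\xi,f\rangle|\le\Gamma(\xi)\,TV_0(f)$.

We use the following known facts.

**Claim 1.**

1. [DW23, Theorem 1.6, Proposition 2.2 and (11)] If $g$ is a standard Gaussian array on an $a\times a$ square, $a\ge2$, then $E\,\Gamma(g)=\Theta(\log^{3/4}a)$.
2. [LT91, Lemma 4.6] If the $\xi_u$ are independent and symmetric, with $\Pr[|\xi_u|>t]\le2e^{-t^2/\tau^2}$ for all $t>0$, then $\mathcal M(\Gamma(\xi))=O(\tau)\,\mathcal M(\Gamma(g))$.
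3. [LT91, Theorem 4.12] For independent random signs $\varepsilon_j$ and a bounded set $T$ of vectors, $\mathcal M(\sup_{t\in T}|\sum_j\varepsilon_j|t_j||)\le2\mathcal M(\sup_{t\in T}|\sum_j\varepsilon_jt_j|)$.
4. [Hoe63, Theorem 4] The expectation of a convex function of a sample sum is no larger without replacement than with replacement.
5. [Gol10] Let $M$ i.i.d. variables have mean $0$, variance $1$ and third absolute moment $\rho$. Their sum, divided by $\sqrt M$, can be coupled with a standard Gaussian at expected distance $O(\rho/\sqrt M)$.

Part 1 is stated in [DW23] for connected sets; splitting $U$ into components shows that this does not change $\Gamma$. Since $|U|\le|\partial U|^2/16$, the function $\Gamma$ is $1$-Lipschitz. Gaussian concentration therefore gives

$$\mathcal M(\Gamma(g))=O(\log^{3/4}a+\sqrt L),\tag{1}$$

and shows that the median of $\Gamma(g)$ is $\Theta(\log^{3/4}a)$ for large $a$.

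**Claim 2.** If $U$ occupies at most half of a square $Q$, then $|\partial U|\le5|\partial_QU|$, where $\partial_QU$ consists of the boundary edges inside $Q$. Also, every image $f$ satisfies

$$TV_0(f)\le10\,TV(f)+4\Big|\sum_uf_u\Big|/\sqrt n.$$

*Proof.* Let $Q$ have side $h$. Each line of $Q$ contributes at most two edges of $\partial U$ that leave $Q$. If it contributes any, it either contains an edge of $\partial_QU$ or lies entirely in $U$.

At most $h/2$ lines of each direction lie in $U$. If some horizontal line does, then at least $h/2$ vertical lines contain an edge of $\partial_QU$, and vice versa. So at most $|\partial_QU|$ lines lie in $U$, and the first bound follows.

Now let $\mu$ be a median of $f$, and let $f'=f-\mu$. Apply the first bound, and the inequality $|U|\le\sqrt n\,|\partial U|/4$, to the level sets of $f'$. This gives $TV_0(f')\le5TV(f)$ and $\|f'\|_1\le\sqrt n\,TV_0(f')/4$. It remains to combine these with $TV_0(f)\le TV_0(f')+4\sqrt n|\mu|$ and $n|\mu|\le|\sum f_u|+\|f'\|_1$. □

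### 2.2 TV Uncertainty Principle

For $1/m\le q\le1/16$, define

$$\beta(q)=\sqrt{dq}\,L^{3/4}+\sqrt{dL/\log(1/q)}.$$

Note that $1\le\beta(q)\le2\sqrt d\,L^{3/4}$. Let $\bar A=A-EA$; that is, we subtract $d/m$ from every entry.

**Lemma 1.** *If $w\in\{-1,0,1\}^m$ has $qm$ non-zero entries, then $\mathcal M(\Gamma(\bar A^Tw))=O(\beta(q))$.*

*Proof.* Write $\beta=\beta(q)$ and $\gamma=\log(1/q)$. Let $A'$ be an independent copy of $A$, and let $\xi=(A-A')^Tw$. By Jensen's inequality it suffices to bound $\mathcal M(\Gamma(\xi))$.

The entries of $\xi$ are independent, symmetric and bounded by $2d$. The difference of two independent random entries of $w$ is symmetric, is bounded by $2$, and is non-zero with probability at most $2q$. So Claim 1(4) gives

$$Ee^{t\xi_u}\le\big(1+2q(\cosh2t-1)\big)^d.$$

For $|t|\le\gamma/4$ we have $2q(\cosh2t-1)\le4t^2\sqrt q\le4t^2/\gamma$. For $|t|>\gamma/4$, the base of the power is at most $e^{2|t|}\le e^{8t^2/\gamma}$. For $|t|\leq 1$ we also have $\cosh 2t-1\le 3t^2$. Setting $\lambda=\beta^2/L^{3/2}\ge dq$, we obtain

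$$Ee^{t\xi_u}\le e^{8dt^2/\gamma}\ \text{ for all }t,\qquad Ee^{t\xi_u}\le e^{6\lambda t^2}\ \text{ for }|t|\le1.\tag{2}$$

We use the first bound at small scales and the second at large scales. Tile the image by $h\times h$ squares, where $h\in[L^2,2L^2)$ is a power of two. By (2), Claim 1(2) and (1),

$$\mathcal M\big(\max_Q\Gamma(\xi|_Q)\big)=O\big(\sqrt{d/\gamma}\,(\log^{3/4}h+\sqrt L)\big)=O(\beta),$$

where $Q$ ranges over the tiles.

Next let $Y_Q=\xi(Q)$, viewed as an array on the grid of tiles. By (2),

$$\Pr[|Y_Q|>r]\le2e^{-r^2/(24\lambda h^2)}\qquad\text{for }r\le12\lambda h^2.$$

Let $Y'$ be $Y$ with the entries of magnitude above $12\lambda h^2$ set to zero. Claim 1(2) and (1) give $\mathcal M(\Gamma(Y'))=O(h\sqrt\lambda\,L^{3/4})=O(h\beta)$.

Since $\lambda h^2\ge L^{5/2}$, we have $\Pr[Y\ne Y']\le2ne^{-6L^{5/2}}$. Also $\Gamma(Y-Y')\le2n^2$ always. Hence $\mathcal M(\Gamma(Y-Y'))\le1$, and $\mathcal M(\Gamma(Y))=O(h\beta)$.

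Finally, given $U$, let $U'$ be the union of the tiles in which $U$ holds a majority. In each tile $Q$, the sets $U$ and $U'$ differ by a set $U_Q$ that is either $Q\cap U$ or $Q\setminus U$, and that occupies at most half of $Q$. By Claim 2, $\sum_Q|\partial U_Q|\le5|\partial U|$, and so $|\partial U'|\le6|\partial U|$. Therefore

$$\Gamma(\xi)\le5\max_Q\Gamma(\xi|_Q)+6\,\Gamma(Y)/h,$$

and the lemma follows. □

**Lemma 2.** *Fix a set $R$ of $qm$ rows, where $1/m\le q\le1/16$. With probability at least $1-1/n$, every image $f$ satisfies*

$$\|Af\|_1\le3\|(Af)_{R^c}\|_1+C_1\beta(q)\,TV(f),$$

*where $C_1$ is an absolute constant.*

*Proof.* Match the rows $j\in R$ to distinct rows $j'\notin R$, and let

$$Z=\sup_{TV_0(f)\le1}\Big|\sum_{j\in R}\big(|(\bar Af)_j|-|(\bar Af)_{j'}|\big)\Big|.$$

Swapping rows does not change the distribution of $A$. So we may multiply the $j$-th summand by an independent random sign $\varepsilon_j$ without changing the distribution of $Z$. Put $\varepsilon_j=0$ for $j\notin R$. The triangle inequality, Claim 1(3) conditioned on $A$, and Lemma 1 conditioned on $\varepsilon$ give

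$$\mathcal M(Z)\le2\mathcal M\Big(\sup_f\Big|\sum_{j}\varepsilon_j|(\bar Af)_j|\Big|\Big)\le4\mathcal M\big(\Gamma(\bar A^T\varepsilon)\big)=O(\beta(q)).$$

Thus $Z=O(\beta(q))$ with probability at least $1-1/n$.

Every column of $A$ sums to $d$, so $d|\sum f_u|\le\|Af\|_1$. Consequently, the entries of $Af$ and $\bar Af$ differ by at most $\|Af\|_1/m$. By the definition of $Z$ and Claim 2,

$$\|(Af)_R\|_1\le\|(Af)_{R^c}\|_1+\Big(2q+\frac{4Z}{d\sqrt n}\Big)\|Af\|_1+10Z\,TV(f).$$

For large $n$, the coefficient in parentheses is at most $1/4$. Add $\|(Af)_{R^c}\|_1$ to both sides and rearrange. □

### 2.3 LP recovery

Fix a $\Delta$-thick image $x_0$ with at most $k$ jumps. Let $b$ be the largest power of two with $2b-1\le\Delta$, so that $b>\Delta/4$. Tile the image by $b\times b$ *cells*. A *segment* is one of the $b$ horizontal or $b$ vertical lines of a cell. Every run of $x_0$ contains a segment of its own direction.

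Mark the cells that contain an endpoint of a jump. Let $W$ be the union of all cells within distance $2$ of a marked cell, in the $\ell_\infty$ distance on the grid of cells. Define

$$\Phi(y)=\sum_{\text{segments }H\subseteq W}\ \min_{u\in H}|y_u|.$$

The next lemma says that a perturbation can vary much outside $W$, without increasing the objective, only if it is large on entire segments.

**Lemma 3.** *We have $|W|\le225k\Delta$, and every image $y$ satisfies*

$$TV(y_{W^c})\le2\big(TV(x_0+y)-TV(x_0)\big)+6\Phi(y).$$

*Proof.* Consider a jump, say on a horizontal line. Take the $b$ pixels on either side of it, and extend them vertically to the height of the cell. This gives a $b\times2b$ rectangle.

Suppose the rectangle contains fewer than $b$ jumps. Then one of its horizontal lines, and one vertical line in each of its halves, are free of jumps. Together with the two runs, these lines connect the endpoints of our jump by a path on which $x_0$ is constant. This is impossible.

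So each marked cell has at least $b$ jumps in the surrounding $3\times3$ block of cells. There are thus at most $9k/b$ marked cells, and $|W|\le225kb$.

Now choose in each segment a pixel minimizing $|y|$. For a jump $e$, let $u_e$ be the chosen pixel of the last segment in the run before $e$. Let $v_e$ be the chosen pixel of the first segment in the run after $e$. The straight paths $P_e$ from $u_e$ to $v_e$ are edge-disjoint, and they stay within distance $1$ of marked cells. Each contains exactly one jump, so

$$TV_{P_e}(x_0+y)\ge TV_{P_e}(x_0)-|y_{u_e}|-|y_{v_e}|.$$

Let $F$ be the set of edges on none of these paths. It contains no jump. Each segment is used at most twice, so summing gives

$$TV_F(y)\le TV(x_0+y)-TV(x_0)+2\Phi(y).\tag{3}$$

All edges with both ends outside $W$ belong to $F$. Consider an edge $\{u,v\}$ with $u\notin W$ and $v\in W$. The cell of $v$ is at distance $2$ from the marked cells, so no path enters it. If $H$ is the segment through $v$ in the direction of this edge, then

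$$|y_u|\le|y_u-y_v|+TV_H(y)+\min_H|y|,$$

and all edges involved belong to $F$. Again each segment is used at most twice. Hence $TV(y_{W^c})\le2TV_F(y)+2\Phi(y)$, and (3) completes the proof. □

From now on let $s=225k\Delta$ and $q=ds/m$. Let $\Lambda=1$ if $d\ge3$, and $\Lambda=L$ if $d=2$.

**Lemma 4.** *Assume that $d\ge3$, or that $d=2$ and $b\ge8$. With probability $1-O(q)$, every image $y$ satisfies*

$$db\,\Phi(y)\le8\|Ay_W\|_1\qquad\text{and}\qquad d\|y_W\|_1\le4\Lambda\|Ay_W\|_1.$$

*Proof.* We may assume that $q$ is below a small constant.

*Case $d\ge3$.* Fix $S\subseteq W$ of size $t$, and expose its $dt$ ones in turn. Each lands in an already occupied row with conditional probability at most $2dt/m$. Hence

$$\Pr\big[|N(S)|<\tfrac23dt\big]\le2^{dt}(2dt/m)^{dt/3}\le(16dt/m)^t.$$

There are at most $(es/t)^t$ such sets, so the total failure probability is at most $\sum_{t\geq 1}(16eq)^t=O(q)$.

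The RIP-1 theorem of [BGI+08] states that if $|N(S)|\ge(1-\epsilon)d|S|$ for all $S\subseteq W$, then $\|Ay_W\|_1\ge(1-2\epsilon)d\|y_W\|_1$. We apply it with $\epsilon=1/3$. Since $b\,\Phi(y)\le2\|y_W\|_1$, both inequalities follow.

*Case $d=2$.* Here that theorem gives nothing. View each pixel of $W$ as a *link* between its two rows, which defines a multigraph $G$ on $m$ vertices. The expected numbers of cycles and of directed paths of length $l$ are at most $q^l$ and $mq^l$, respectively. So with probability $1-O(q)$:

- $G$ is a forest;
- all its paths are shorter than $2L$;
- its components $T$ satisfy $\sum_T|T|^2\le2m$, where $|T|$ counts vertices.

For the last item, note that $\sum_T|T|^2-m$ counts ordered pairs of distinct connected vertices, and apply Markov's inequality.

Root each tree. For a link $u$, the value $y_u$ is a signed sum of the entries of $Ay_W$ at the vertices below $u$. Therefore

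$$\|y_W\|_1\le2L\|Ay_W\|_1,\qquad\sum_T\max_{u\in T}|y_u|\le\|Ay_W\|_1.\tag{4}$$

This proves the second inequality of the lemma.

For the first, we claim that with probability $1-O(q)$, every union $S$ of parallel segments of $W$ has links in at least $|S|/2$ components of $G$. Fix $S$, let $t=|S|$, and expose the graph $G'$ formed by the links outside $S$. If $G'$ violates $\sum|T|^2\le2m$, then so does $G$, and we have already accounted for that event. Otherwise, by Cauchy–Schwarz, any $2t$ components of $G'$ contain at most $2\sqrt{tm}$ vertices.

Now add the links of $S$ in turn. Call a link *late* if it touches a component of $G'$ touched by an earlier link of $S$. This has conditional probability at most $4\sqrt{t/m}$. A link that is not late increases the number of components containing links of $S$ by one. A late link decreases it by at most one. So failure requires more than $t/4$ late links, which has probability at most

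$$2^t\big(4\sqrt{t/m}\big)^{t/4}=(2^{12}t/m)^{t/8}.$$

In each direction there are at most $(es/t)^{t/b}\le(es/t)^{t/8}$ unions of size $t$. Summing over $t=b,2b,\dots$ gives $O(q)$, as claimed.

For $\theta>0$, apply the claim to the horizontal segments on which $\min|y|>\theta$, and then to the vertical ones. Integrating over $\theta$ gives $b\,\Phi(y)\le4\sum_T\max_{u\in T}|y_u|$. Now use (4). □

The following theorem gives the guarantee for min-TV.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, and let $x_0$ be a $\Delta$-thick image with at most $k$ jumps, $k\geq 1$. Put $K=k/\Delta$ and $D=d\Delta^2$, and assume that*

$$n\ \ge\ m\ \ge\ CK\big(L^{3/2}+Dn^{C/D}\big).$$

*Then, with probability $1-1/n-O(KD/m)\ge0.99$, all images $x,x^\#$ with $TV(x^\#)\le TV(x)$ satisfy*

$$TV(x^\#-x)=O(\Lambda)\cdot\Big(\Delta\,TV(x-x_0)+\frac{\|Ax^\#-Ax\|_1}{d}\Big),$$

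*where $\Lambda=1$ for $d\ge3$ and $\Lambda=\log n$ for $d=2$. On this event, $x_0$ is the unique solution of min-TV for the sketch $Ax_0$.*

*Proof.* The hypothesis forces $D>C$. So for large $C$, the case $d=2$ implies $b\ge8$, and Lemma 4 applies.

We have $q=225KD/m$. The hypothesis gives $q\le1/16$, as well as

$$dqL^{3/2}\le225\,d^2\Delta^2/C\qquad\text{and}\qquad\log(1/q)\ge CL/D.$$

Hence $\beta=\beta(q)\le16\,d\Delta/\sqrt C$.

Condition on the columns in $W$, and choose a set $R\supseteq N(W)$ of exactly $ds$ rows. Replace the columns in $W$ by fresh random ones, and apply Lemma 2 to the resulting matrix. That matrix is independent of $R$ and agrees with $A$ on images that vanish on $W$. So the conclusion of Lemma 2 holds for $A$ and all such images. Assume this event and the event of Lemma 4.

Let $y=x^\#-x$, $\eta=\|Ay\|_1$ and $\delta=TV(x-x_0)$. Then

$$TV(x_0+y)\le TV(x^\#)+\delta\le TV(x_0)+2\delta.$$

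By Lemmas 3 and 4,

$$TV(y_{W^c})\le4\delta+\frac{192}{d\Delta}\|Ay_W\|_1.\tag{5}$$

Outside $R$, the vectors $Ay_{W^c}$ and $Ay$ coincide. So Lemma 2 and (5) give

$$\begin{aligned}\|Ay_W\|_1&\le\eta+\|Ay_{W^c}\|_1\\&\le4\eta+C_1\beta\,TV(y_{W^c})\\&\le4\eta+4C_1\beta\delta+\frac{192\,C_1\beta}{d\Delta}\|Ay_W\|_1.\end{aligned}$$

For large $C$ the last coefficient is at most $1/2$, and we obtain $\|Ay_W\|_1\le8\eta+d\Delta\delta$. The error bound now follows from $TV(y)\le4\|y_W\|_1+TV(y_{W^c})$, Lemma 4 and (5).

If $\delta=\eta=0$, then $y$ is constant and $Ay=0$, so $y=0$. □

The last three rows of Figure 1 follow by taking $(\Delta,d)$ to be $(1,\Theta(L/\log L))$, $(\lceil L^{1/2}\rceil,2)$ and $(\lceil L^{3/4}\rceil,2)$. Here we use that a $\Delta$-thick image is also $\Delta'$-thick for every $\Delta'\le\Delta$.

## 3 Lower bounds

For integers $1\le K\le n^{1/4}$ and $1\le\Delta\le n^{1/8}$, define a test image $x^\square$ as follows. It has $K$ squares of value $+1$ and $K$ squares of value $-1$, each of side $\Delta$, on a zero background. The squares lie in the top half of the image, with gaps of at least $2\Delta$ between them and to the border. This image is $\Delta$-thick and has $8K\Delta$ jumps.

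We also consider the isotropic total variation used in [BI08],

$$TV_{\rm iso}(x)=\sum_{i,j}\sqrt{(x_{i+1,j}-x_{i,j})^2+(x_{i,j+1}-x_{i,j})^2},$$

where differences leaving the image count as zero. It satisfies $TV/\sqrt2\le TV_{\rm iso}\le TV$.

### 3.1 Number of measurements

Successful recovery requires a dual certificate $w$ with $\Gamma(A^Tw)\le1$. The next lemma, which uses the argument of [CC05], lets us rule out candidates one at a time.

**Lemma 5.** *Let $m\le n^{0.3}$ and $\ell\le n^{0.1}$. Fix the columns in the top half of the image, and a closed convex set $\mathcal C_0\subseteq\mathbb R^m$. Suppose that for each $w\in\mathcal C_0$, the restriction of $A^Tw$ to an $\ell\times\ell$ block in the bottom half has discrepancy greater than $1$ with probability at least $n^{-0.4}$. Then, with probability $1-O(n^{-0.1})$, no $w\in\mathcal C_0$ has $\Gamma(A^Tw)\le1$.*

*Proof.* Take $B\ge n/(4\ell^2)$ disjoint blocks in the bottom half. Let $\mathcal C_i$ be the closed convex set of those $w\in\mathcal C_0$ for which block $i$ has discrepancy at most $1$. These sets are i.i.d.; let $\mathcal C_{B+1}$ be one more copy. Call $i$ *critical* if $\bigcap_{j\ne i}\mathcal C_j$ is non-empty and its point of least Euclidean norm lies outside $\mathcal C_i$.

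Let $\rho$ be the least norm in the intersection of all $B+1$ sets, with $\rho=\infty$ if it is empty. By Helly's theorem, some subfamily of at most $m+1$ sets has no common point of norm less than $\rho$. Removing an index outside this subfamily changes neither $\rho$ nor the least-norm point, which is unique when it exists. So at most $m+1$ indices are critical. By symmetry and the hypothesis,

$$n^{-0.4}\Pr\Big[\bigcap_{i\le B}\mathcal C_i\ne\emptyset\Big]\le\Pr[B+1\text{ is critical}]\le\frac{m+1}{B+1}=O(n^{-0.5}).\qquad\square$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le d\le m/2$ and $D=d\Delta^2$, with $K$ and $\Delta$ as above.*

*(a) If $m\le cK(L^{3/2}+n^{c/D})$, then with probability at least $0.8$, the image $x^\square$ is not a solution of min-TV for its own sketch.*

*(b) For $TV_{\rm iso}$, the same holds whenever $m\le cK(L^{3/2}+n^{c/d})$.*

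*Proof.* Write $x=x^\square$. We take $c\le1/70$, so that $m\le n^{0.3}$.

If $x$ is a solution, some $z=A^Tw$ is a subgradient of the objective at $x$. For either objective, this implies $\Gamma(z)\le1$ and $\langle z,x\rangle\ge4K\Delta$. For a given $w$, let $X$ denote its inner product with a fresh random column. We distinguish two cases according to a small constant $c_1\leq 1$, and take $c\le c_1/2$.

*Case 1: $m\le c_1KL^{3/2}$.* Let $\mathcal C_0=\{w:\langle w,Ax\rangle\ge4K\Delta\}$. Since $x$ sums to zero, so does $Ax$, and $E\|Ax\|_2^2=2K\Delta^2d(1-d/m)$. With probability at least $0.9$, the value $\|Ax\|_2^2$ is at most ten times its mean. Assume this event.

Let $w\in\mathcal C_0$ have average entry $\bar w$. By Cauchy–Schwarz, the variance of $X$ is

$$\sigma^2=\frac{d(1-d/m)}{m-1}\|w-\bar w\|_2^2\ \ge\ \frac{0.8K}{m}\ \ge\ \frac{0.8}{c_1L^{3/2}}.$$

We verify the hypothesis of Lemma 5 for $\ell=ah$, where $a=\lfloor n^{0.02}\rfloor$ and $h=\lfloor n^{0.06}\rfloor$.

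Suppose first that $w_j-w_{j'}>8$ for some $j,j'$. Pair each possible column containing $j$ but not $j'$ with the column obtained by swapping these rows. One column of each pair has $|X|>4$. So $\Pr[|X|>4]\ge\frac{d(m-d)}{m(m-1)}\ge1/m$. A single such pixel makes the discrepancy exceed $1$.

Otherwise, all $|w_j-\bar w|\le8$. Sampling with replacement would give variance at most $2\sigma^2$, because $d\le m/2$. So Claim 1(4) yields $E(X-EX)^4\le12\sigma^4+128\sigma^2$, and hence $E|X-EX|^3=O(L^{3/4})\sigma^3$.

Divide the block into $a^2$ tiles of side $h$. By Claim 1(5), the tile sums can be written as $\sigma h(\mu+g_Q+e_Q)$. Here $\mu$ is a constant, $g$ is a standard Gaussian array, and

$$E\sum_Q|e_Q|=O(a^2L^{3/4}/h)=o(1).$$

Considering only unions of tiles, the discrepancy of the block is at least $\sigma\big(\Gamma(\mu+g)-\sum_Q|e_Q|\big)$.

We have $\Gamma(\mu+g)+\Gamma(\mu-g)\ge2\Gamma(g)$, and the two terms on the left have the same distribution. So $\Gamma(\mu+g)=\Omega(L^{3/4})$ with probability at least $1/4$. For small $c_1$, the discrepancy of the block therefore exceeds $1$ with probability at least $1/5$. Lemma 5 completes this case for both objectives.

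*Case 2: $m>c_1KL^{3/2}$.* We prove (a) first. The two bounds on $m$ imply

$$n^{c/D}\ge L^{3/2},\qquad D\le L,\qquad m\le Kn^{c/D}.$$

In each row, the number of ones in the columns of the positive squares is binomial with mean $KD/m\le1$. With probability $1-o(1)$, no row has more than $L$ of them. Assume this event.

A subgradient satisfies $\langle z,x\rangle=8K\Delta$, and $|z(Q)|\le4\Delta$ for each of the $2K$ squares $Q$. Thus $z(Q)=4\Delta$ for every positive square. Let $\mathcal C_0$ be the set of $w$ for which $A^Tw$ has this last property.

For $w\in\mathcal C_0$, each positive square has a pixel $u$ with $(A^Tw)_u\ge4/\Delta$. The column of that pixel has a one in some row $j$ with $w_j\ge4/(d\Delta)$. This produces at least $K/L$ distinct such rows.

If $K/L\ge d$, a fresh column has all its ones in these rows with probability at least $(K/(eLm))^d$. If $K/L<d$, a fresh column equals the column of $u$ with probability at least $m^{-d}\ge(K/(L^2m))^d$. In both cases,

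$$\Pr[X\ge4/\Delta]\ge\big(K/(L^2m)\big)^d\ge n^{-3cd/D}.$$

So all entries in a $2\Delta\times2\Delta$ block are at least $4/\Delta$ with probability at least $n^{-12c}$. Such a block has sum at least $16\Delta$ and perimeter $8\Delta$. Lemma 5 now proves (a).

For (b), let $u$ be the corner of a positive square with the largest coordinates. The partial derivative of $TV_{\rm iso}$ with respect to $x_u$ exists at $x$. It equals $\sqrt2$ if $\Delta\ge2$, and $2+\sqrt2$ if $\Delta=1$. So every subgradient is at least $\sqrt2$ at these $K$ corners.

Let $\mathcal C_0$ be defined by these $K$ inequalities. Repeat the preceding argument with the corners in place of the squares, $d$ in place of $D$, and $\sqrt2$ in place of $4/\Delta$. It gives $\Pr[X\ge\sqrt2]\ge n^{-3c}$. A $3\times3$ block of such entries has sum at least $9\sqrt2>12$, and occurs with probability at least $n^{-27c}\geq n^{-0.4}$. Lemma 5 applies again. □

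To compare Theorems 1 and 2, suppose that $D\le L^{3/2}$. Then

$$Dn^{C/D}=O(L^{3/2}+n^{3C/D}).$$

This is clear if $D\ge L$. If $D<L$, then either $n^{C/D}\le L^{1/2}$ or $D<n^{2C/D}$, and it follows in both cases.

Thus, for $d\ge2$, $D\le L^{3/2}$, $k/\Delta\le n^{1/4}$ and $2d\le m\le n$, the number of measurements needed for the hardest fixed $\Delta$-thick image with $k$ jumps is

$$\Theta\Big(\frac k\Delta\big(\log^{3/2}n+n^{\Theta(1/(d\Delta^2))}\big)\Big).$$

For $D$ much larger than $L^{3/2}$ our bounds do not match, and we do not determine the right order there.

### 3.2 Collisions between corners

It remains to show that Theorem 1 needs both $d\ge2$ and a fixed image.

**Theorem 3.**

*(a) If $d=1$, then $x^\square$ is the unique solution of min-TV with probability at most $m/K^2$.*

*(b) Let $A$ be any binary matrix with $d$ ones per column. If $\binom md<n/(64\Delta^2)$, then some $\Delta$-thick image with $8\Delta$ jumps is not the unique solution of min-TV for its own sketch.*

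*Proof.* Lower a corner pixel of a positive square by $1$, and raise a corner pixel of a negative square by $1$. This does not increase $TV$. If the two pixels have equal columns, it does not change the sketch either.

For (a), pick one corner of each square. The $K^2$ events that a given positive corner and a given negative corner have equal columns are pairwise independent, and each has probability $1/m$. By Chebyshev's inequality, the probability that none occurs is at most $m/K^2$.

For (b), take at least $n/(64\Delta^2)$ disjoint $4\Delta\times4\Delta$ blocks. In each, fix a $\Delta\times\Delta$ square with margins at least $\Delta$, and one of its corners. Two of these corners have equal columns. Give their squares the values $+1$ and $-1$, and set the rest of the image to zero. □
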